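\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ST}{\mathtt{S}}
\newcommand{\IT}{\mathtt{I}}
\newcommand{\betau}{\beta_\mathtt{U}}
\newcommand{\betap}{\beta_\mathtt{P}}
\newcommand{\cp}{c_\mathtt{P}}
\newcommand{\avg}{\mathtt{avg}}
\allowdisplaybreaks

\begin{document}

\title{Protection Against SIS Epidemics on Degree-Correlated Networks: A Sharp Uniqueness Threshold and Exponentially Many Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much degree correlation is compatible with a unique endemic equilibrium in the degree-based mean-field protection game of Satapathi and Hota, who proved uniqueness on uncorrelated networks. We consider undirected networks with largest degree $D$ whose edge frequencies, relative to uncorrelated mixing, vary by a factor of at most $\rho$. We show that uniqueness is guaranteed if and only if $\rho\le D/(D-1)$. For every larger $\rho$, suitable mixing and degree-dependent infection rates produce two locally stable equilibria. Just above the threshold, the worst-case ratio between equilibrium prevalences equals an explicit constant that exceeds one and does not depend on $D$. We then count strict equilibria, all of which are locally stable. For $1<\rho\le2$ and fixed cost and effectiveness of protection, their largest possible number is of order $2^n/\sqrt n$, where $n=\lceil D(1-1/\rho)\rceil$. This order is attained even when all degrees share one infection rate.
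\end{abstract}

\section{Introduction}

When individuals decide for themselves whether to protect against an infection, the endemic level of the disease is the outcome of a game \cite{huang}. On large networks, such games are commonly studied under the degree-based mean-field (DBMF) approximation \cite{pastor}, together with the assumption that the degrees of neighboring nodes are independent. Real networks rarely satisfy this assumption exactly \cite{newman}. It is therefore important to know how large a deviation the resulting predictions can tolerate.

Two lines of work suggest opposite answers. In the first, agents are distinguished by their degree, and equilibria are described by a degree threshold. Hota and Sundaram \cite{hota} proved that vaccination against susceptible-infected-susceptible (SIS) epidemics on uncorrelated networks has a unique equilibrium of this form; see \cite{leduc,liu} for related models. Satapathi and Hota \cite{source}, building on \cite{coupled}, proved uniqueness for reversible and partially effective protection with degree-dependent infection rates, again without correlations. Some correlation has been accommodated in other games. Galeotti et al.\ \cite{galeotti} obtained monotone equilibria under affiliation assumptions on the degrees of neighbors, and La \cite{la} proved uniqueness in a security game where correlations enter through a mixing vector.

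In the second line of work, the game is played on a given graph, and multiplicity is common. It occurs in SIS protection games on complete bipartite graphs \cite{trajanovski}, and in public goods games, where it is tied to maximal independent sets \cite{bk} and to the lowest eigenvalue of the graph \cite{bkd}. These examples rely on links being entirely absent between some players, so they do not indicate what happens close to uncorrelated mixing.

In this paper, we locate the boundary between the two behaviors for the game of \cite{source}. Let $D$ be the largest degree. We divide the frequency of edges between two degrees by its uncorrelated value, and allow these quotients to vary by a factor $\rho\ge1$. Theorem~\ref{thm:threshold} extends the uniqueness theorem of \cite{source} from $\rho=1$ to $\rho\le D/(D-1)$, and shows that it extends no further. The counterexample uses degree-dependent infection rates, and exists for every degree distribution in which degree $D$ holds at most half of the edge endpoints. Its only correlation is that nodes of degree $D$ slightly avoid each other. Theorem~\ref{thm:count} and Corollary~\ref{cor:order} show that, for $1<\rho\le 2$, the largest possible number of strict equilibria is $\binom{n}{\lfloor n/2\rfloor}$ with $n=\lceil D(1-1/\rho)\rceil$, up to a factor depending only on the cost and effectiveness of protection. Thus any fixed amount of correlation permits a number of stable equilibria that is exponential in $D$, even with a common infection rate. These are worst-case statements about the mean-field model, and we make no claim about typical networks.

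\section{SIS Epidemic and Protection on Correlated Networks}

\subsection{Degree-Based Mean-Field Approximation}

Let $\DD=\{1,\ldots,D\}$ with $D\ge2$. A proportion $m_d>0$ of the agents has degree $d$, and these agents hold a share $q_d=dm_d/\sum_e em_e$ of the edge endpoints. As in \cite{boguna}, a neighbor of a node of degree $d$ has degree $e$ with a probability that may depend on $d$. We write this probability as $C_{de}q_e$. Since the network is undirected, the \emph{mixing matrix} $C$ satisfies
\begin{equation}\label{eq:mixing}
C=C^\top,\qquad Cq=\mathbf 1 .
\end{equation}
We call $C$ \emph{$\rho$-correlated} if its entries are positive and
\[
\max_{d,e}C_{de}\le\rho\,\min_{d,e}C_{de}.
\]
The setting of \cite{source} is $\rho=1$, where all entries equal one. In general $|C_{de}-1|\le\rho-1$, so the assortativity coefficient of \cite{newman} is at most $\rho-1$ in absolute value.

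Let $y^d$ be the infected proportion among agents of degree $d$, and let $y^\avg=\sum_d m_dy^d$ be the prevalence. The unprotected proportions among susceptible and infected agents of degree $d$ are $z^d_\ST$ and $z^d_\IT$. Infected agents transmit at rate $\betap^d>0$ if protected and $\betau^d>0$ otherwise. Protection multiplies the risk of a susceptible agent by $\alpha\in(0,1)$. We choose the unit of time so that the common recovery rate is $\gamma=1$. With $a_d:=z^d_\ST+\alpha(1-z^d_\ST)\in[\alpha,1]$, the epidemic follows
\begin{equation}\label{eq:sis}
\dot y^d=-y^d+(1-y^d)\,a_d\,d\,\Theta_d,\qquad
\Theta_d=\sum_{e\in\DD}C_{de}\,q_e\big(\betau^ez^e_\IT+\betap^e(1-z^e_\IT)\big)y^e .
\end{equation}

\subsection{Game-Theoretic Protection Adoption}

We keep the payoffs of \cite{source}. A susceptible agent of degree $d$ receives $-Ld\Theta_d$ without protection and $-\cp-L\alpha d\Theta_d$ with it, where $L,\cp>0$. It is therefore indifferent when $d\Theta_d$ equals the normalized cost
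\[
\kappa:=\frac{\cp}{L(1-\alpha)} .
\]
An infected agent pays $c_{\mathtt{IP}}$ with protection and $c_{\mathtt{IU}}>c_{\mathtt{IP}}$ without it. For a timescale parameter $\epsilon>0$, the \emph{coupled dynamics} consists of \eqref{eq:sis} and the replicator equations
\begin{equation}\label{eq:replicator}
\epsilon\dot z^d_\ST=z^d_\ST(1-z^d_\ST)L(1-\alpha)(\kappa-d\Theta_d),\qquad
\epsilon\dot z^d_\IT=z^d_\IT(1-z^d_\IT)(c_{\mathtt{IP}}-c_{\mathtt{IU}}).
\end{equation}
The \emph{switched dynamics} is \eqref{eq:sis} with $z^d_\IT=0$ and with $a_d\in[\alpha,1]$ a best response, i.e.,
\begin{equation}\label{eq:br}
a_d=1\ \text{ if } d\Theta_d<\kappa,\qquad a_d=\alpha\ \text{ if } d\Theta_d>\kappa .
\end{equation}

Put $w_d:=q_d\betap^d$ and $h(x):=x/(1+x)$. An \emph{endemic equilibrium} is a nonzero rest point $\mathbf y$ of the switched dynamics. Equivalently, for some $a$ satisfying \eqref{eq:br},
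\begin{equation}\label{eq:equilibrium}
y^d=h(a_d\,d\,\Theta_d),\qquad \Theta_d=\sum_{e\in\DD}C_{de}w_ey^e,\qquad d\in\DD .
\end{equation}
All $y^d$ and $\Theta_d$ are then positive, and $\mathbf y$ determines $a$. Together with its strategies, $\mathbf y$ is also a rest point of the coupled dynamics. We call the equilibrium \emph{strict} if $d\Theta_d\ne\kappa$ for every $d$. Throughout, \emph{stable} means locally exponentially stable, and inequalities between vectors hold in every component.

\begin{remark}
In \cite{source}, the recovery and infection rates lie in $(0,1)$. Multiplying these rates and the costs $\cp,c_{\mathtt{IP}},c_{\mathtt{IU}}$ by a common constant only rescales time, so all of our examples can be placed in that range.
\end{remark}

The following lemma shows that existence is unaffected by correlations. Let $\RR$ be the spectral radius of the matrix $N=[C_{de}w_e\,e]_{d,e}$.

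\begin{lemma}\label{lem:basic}
An endemic equilibrium exists if and only if $\RR>1$. Every strict endemic equilibrium is stable for the switched dynamics, and for the coupled dynamics with any $\epsilon>0$.
\end{lemma}
\begin{proof}
At an endemic equilibrium $0<\Theta<N\Theta$, which gives $\RR>1$. Conversely, let $\RR>1$, and scale a Perron vector $v>0$ of $N$ so that $ev_e\le\min(\alpha\kappa,\RR-1)$ for all $e$. If $\Theta\ge v$ and $a$ satisfies \eqref{eq:br}, then $a_ee\Theta_e\ge ev_e$, and hence $ev_e/\RR\le h(a_ee\Theta_e)<1$. The correspondence in $\Theta$ defined by \eqref{eq:br} and \eqref{eq:equilibrium} therefore maps the nonempty box $\{v\le\Theta\le Cw\}$ into itself. It has convex values and a closed graph, so Kakutani's theorem gives a fixed point.

Near a strict equilibrium, the best response is constant. The Jacobian $\mathbf J$ of \eqref{eq:sis} with respect to $\mathbf y$ has nonnegative off-diagonal entries and satisfies $(\mathbf J\mathbf y)_d=-a_dd\Theta_dy^d<0$. Hence $\mathbf J$ is Hurwitz. In the coupled dynamics, the row of the Jacobian belonging to a strategy variable at a strict best response has only one nonzero entry, which is diagonal and negative. The full Jacobian is thus Hurwitz as well.
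\end{proof}

\section{Analysis of Equilibria}

We first compare two equilibria of the same network. The next proof uses the sublinearity argument familiar from SIS models with fixed behavior \cite{ly}.

\begin{lemma}\label{lem:antichain}
If $\mathbf y\ne\tilde{\mathbf y}$ are endemic equilibria, then neither $a\le\tilde a$ nor $\tilde a\le a$ holds.
\end{lemma}
\begin{proof}
Suppose $a\le\tilde a$, and let $t=\max_d\Theta_d/\tilde\Theta_d$. If $t>1$, then $y^e\le h(t\tilde a_ee\tilde\Theta_e)<t\tilde y^e$ for all $e$. This gives $\Theta<t\tilde\Theta$, contrary to the choice of $t$. Hence $t\le 1$ and $\mathbf y\le\tilde{\mathbf y}$. As $C$ is positive and $\mathbf y\ne\tilde{\mathbf y}$, we get $\Theta<\tilde\Theta$, and \eqref{eq:br} yields $\tilde a\le a$. The same argument now gives $\tilde{\mathbf y}\le\mathbf y$, a contradiction. The other case is symmetric.
\end{proof}

We now define
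\[
\Lambda:=\frac{h(\kappa)}{h(\alpha\kappa)}=\frac{1+\alpha\kappa}{\alpha(1+\kappa)}\in\Big(1,\frac1\alpha\Big),\qquad \Gamma:=\max(\rho^2,\Lambda).
\]

\begin{lemma}\label{lem:ratio}
If $C$ is $\rho$-correlated, then any two endemic equilibria satisfy $\mathbf y\le\Gamma\tilde{\mathbf y}$.
\end{lemma}
\begin{proof}
We may assume that they are distinct. If $a_e>\tilde a_e$, then \eqref{eq:br} gives $e\Theta_e\le\kappa\le e\tilde\Theta_e$, so $y^e\le h(\kappa)=\Lambda h(\alpha\kappa)\le\Lambda\tilde y^e$. By Lemma~\ref{lem:antichain}, at least one such $e$ exists. Consequently $\Theta_d\le\rho\Theta_e\le\rho\tilde\Theta_e\le\rho^2\tilde\Theta_d$ for every $d$. For degrees with $a_d\le\tilde a_d$, this implies $y^d\le\rho^2\tilde y^d$.
\end{proof}

Our first main result gives the exact range of correlations for which uniqueness is guaranteed.

\begin{theorem}\label{thm:threshold}
Fix $D\ge2$, $\alpha\in(0,1)$, the payoff parameters, and $\epsilon>0$.
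\begin{enumerate}
\item Let $\rho\le D/(D-1)$. For every degree distribution, every $\rho$-correlated $C$ and all infection rates with $\RR>1$, the endemic equilibrium is unique. There is a degree above which all susceptible agents adopt protection and below which none do.
\item Let $\rho>D/(D-1)$. For every degree distribution with $q_D\le1/2$, there are a $\rho$-correlated $C$ and degree-dependent infection rates with at least three endemic equilibria. Two of them are stable for the coupled dynamics. In one of these two, all susceptible agents of degree $D-1$ adopt protection, while a positive proportion of those of degree $D$ do not.
\item Let $D/(D-1)<\rho\le\sqrt\Lambda$. The supremum of $y^\avg/\tilde y^\avg$ over all degree distributions, $\rho$-correlated matrices, infection rates and pairs of endemic equilibria equals $\Lambda$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:threshold} contains the proof. When $D$ is large enough that $D/(D-1)<\sqrt\Lambda$, the worst-case ratio of prevalences thus jumps from $1$ to $\Lambda$ at the threshold. The size of the jump does not depend on $D$, and $\Lambda$ approaches $1/\alpha$ as protection becomes cheap.

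We next ask how many equilibria can appear. For $\rho>1$, define
\[
n:=\lceil D(1-1/\rho)\rceil,\qquad B(k):=\binom{k}{\lfloor k/2\rfloor},\qquad \delta_k:=\frac{k-1}{2D-k+1}.
\]
Here $n$ is the number of degrees in $(D/\rho,D]$, so $n=1$ exactly when $\rho\le D/(D-1)$. For $1\le k\le D$, we have
\begin{equation}\label{eq:kn}
k\le n\iff\frac{D}{D-k+1}<\rho\iff\delta_k<\frac{\rho-1}{\rho+1}.
\end{equation}

\begin{theorem}\label{thm:count}
Fix $D\ge2$, $\rho>1$, $\alpha\in(0,1)$ and $\kappa>0$.
\begin{enumerate}
\item For every degree distribution, every $\rho$-correlated $C$ and all infection rates, there are at most $18\lceil\Gamma^3\rceil B(n)$ strict endemic equilibria.
\item Let $2\le k\le n$. For every degree distribution with $\sum_{d\ge D-k}q_d\le1/2$, there are a $\rho$-correlated $C$ and degree-dependent infection rates with at least $B(k)$ strict endemic equilibria.
\item Let $2\le k<D$ satisfy
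\begin{equation}\label{eq:uniform}
\delta_k<\Big(1-\frac{2(1+\kappa)}{D-k}\Big)\frac{\rho-1}{\rho+1}.
\end{equation}
Then there are a degree distribution, a $\rho$-correlated $C$ and a common infection rate $\betap^d=\betap$ with at least $B(k)$ strict endemic equilibria.
\end{enumerate}
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The construction uses the correlations to make the $k$ largest degrees indifferent at the same time. It then arranges that each of these classes exposes itself slightly less than it exposes the others, after accounting for the infection that returns through the rest of the network. Any $\lfloor k/2\rfloor$ of the classes can then remain unprotected while the others adopt protection. A similar selection mechanism is used in $k$-winners-take-all neural networks \cite{majani}. Here it has to be realized under the constraints \eqref{eq:mixing} with no enlargement of $\rho$.

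\begin{corollary}\label{cor:order}
Let $1<\rho\le2$. The maximum number of strict endemic equilibria, over all degree distributions on $\DD$, $\rho$-correlated matrices and infection rates, lies between $c_12^n/\sqrt n$ and $c_22^n/\sqrt n$, where $c_1,c_2>0$ depend only on $\alpha$ and $\kappa$. The same holds if all degrees must share one infection rate.
\end{corollary}
\begin{proof}
Recall that $B(n)$ is of order $2^n/\sqrt n$. The upper bound follows from $\Gamma\le\max(4,1/\alpha)$. For the lower bound, let $\ell=\lceil2(1+\kappa)\rceil$ and $k=n-\ell$. Since $\rho\le2$, we have $n-1\le D-n\le D-k$. If $k\ge2$, then
\[
0<\delta_k\le\Big(1-\frac{\ell}{n-1}\Big)\delta_n\le\Big(1-\frac{2(1+\kappa)}{D-k}\Big)\delta_n .
\]
Hence \eqref{eq:uniform} follows from \eqref{eq:kn}, and we obtain $B(k)\ge2^{-\ell}B(n)$ equilibria. If $k<2$, then $n\le\ell+1$ and one strict equilibrium suffices. The uncorrelated network with $\betap=\theta/\sum_dq_dh(d\theta)$ has one for any $\theta\in(0,\kappa/D)$.
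\end{proof}

\begin{remark}
For $k=2$ and fixed $\kappa$, condition \eqref{eq:uniform} holds with $\rho=1+1/D+O(D^{-2})$. A common infection rate therefore moves the uniqueness threshold by only $O(D^{-2})$. In both constructions of Theorem~\ref{thm:count}, the $k$ switching classes cause a small share of all infections. In Part~2 they have the prescribed sizes and small infection rates, whereas in Part~3 the classes themselves are small.
\end{remark}

\section{Numerical Results}

\subsection{Three Equilibria with Four Degrees}

We illustrate the construction behind Theorem~\ref{thm:threshold} on the degree distribution of \cite[Section 4.1]{source}, where $D=4$ and $m_d=1/4$. We keep the values $\alpha=0.5$, $\gamma=0.3$ and $L=20$ used there, and take $\cp=9$, $\betap^d=0.12$ for $d\le3$, and $\betap^4=0.84$. After rescaling time, $\kappa=3$ and $w=(0.04,0.08,0.12,1.12)$. For $d,e\le3$, let
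\[
C_{de}=\tfrac{35}{39},\qquad C_{d4}=C_{4d}=\tfrac{15}{13},\qquad C_{44}=\tfrac{10}{13}.
\]
This matrix satisfies \eqref{eq:mixing} and is $3/2$-correlated, while the threshold is $4/3$. Suppose that degree $4$ is indifferent and degrees $1$ and $2$ are unprotected. Writing $\theta$ for the common value of $\Theta_1,\Theta_2,\Theta_3$, we reduce \eqref{eq:equilibrium} to
\[
\theta+\frac{h(\theta)+2h(2\theta)+3h(3a_3\theta)}{30}=\frac98 .
\]
Table~\ref{tab:three} lists three solutions that satisfy \eqref{eq:br}. In the last one, degree $3$ is fully protected although degree $4$ is not.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\theta$ & $z^3_\ST$ & $z^4_\ST$ & $y^3$ & $y^4$ & $y^\avg$\\ \hline
0.989 & 1 & 0.25 & 0.748 & 0.653 & 0.641\\ \hline
1 & 7/39 & 13/37 & 23/36 & 75/112 & 0.619\\ \hline
1.004 & 0 & 0.39 & 0.601 & 0.676 & 0.611\\ \hline
\end{tabular}
\caption{Three endemic equilibria of one network. Decimal entries are rounded.}
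\label{tab:three}
\end{table}

\subsection{Growth with the Largest Degree}

Let the degree distribution be uniform and let $\rho=1.05$. For $D=20$, Theorem~\ref{thm:threshold} guarantees uniqueness. For $D=100$, $500$ and $1000$, we have $n=5$, $24$ and $48$. Part~2 of Theorem~\ref{thm:count} then provides mixing matrices and infection rates with at least $10$, $2.7\times10^6$ and $3.2\times10^{13}$ stable equilibria, respectively.

\section{Conclusion}

We showed that the uniqueness theorem of \cite{source} tolerates degree correlations up to the factor $D/(D-1)$, and that this factor cannot be increased. We also found the exact worst-case ratio of prevalences for $D/(D-1)<\rho\le\sqrt\Lambda$, and the largest number of strict equilibria up to constants for $\rho\le2$. Our stability results are local. The sizes of the basins of attraction, and the number of equilibria under empirically measured mixing matrices, are natural subjects for further study.

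\appendices
\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\begin{proof}
{\bf Part 1.} Let $d<e$. We have $C_{dj}\le\frac{D}{D-1}C_{ej}$ for all $j$, and equality cannot hold for all $j$ because $Cq=\mathbf 1$. At any endemic equilibrium, it follows that
\[
\Theta_d<\frac{D}{D-1}\Theta_e\le\frac ed\,\Theta_e .
\]
Thus $d\Theta_d$ is strictly increasing in $d$. By \eqref{eq:br}, the vector $a$ has the form $(1,\ldots,1,*,\alpha,\ldots,\alpha)$ with $*\in[\alpha,1]$. Any two vectors of this form are comparable, so Lemma~\ref{lem:antichain} gives uniqueness. Existence follows from Lemma~\ref{lem:basic}.

{\bf Part 2.} Choose $\rho_1\in(D/(D-1),\rho]$, and set
\[
c=\frac1{q_D+\rho_1(1-q_D)},\qquad \mu=\rho_1-(\rho_1-1)\frac{q_D}{1-q_D}.
\]
Since $q_D\le1/2$, we have $1\le\mu<\rho_1$. For $d,e<D$, let
\[
C_{de}=\mu c,\qquad C_{dD}=C_{Dd}=\rho_1c,\qquad C_{DD}=c .
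\]
This matrix satisfies \eqref{eq:mixing} and is $\rho$-correlated. Define
\[
\theta_0=\frac{\kappa}{D-1},\qquad \zeta=\frac{\rho_1\kappa}{D}-\theta_0>0,\qquad b=c(\rho_1^2-\mu)>0,\qquad \bar y=\frac{h(\kappa)+h(\alpha\kappa)}2 ,
\]
and let $\bar a\in(\alpha,1)$ solve $h(\bar a\kappa)=\bar y$. We choose the infection rates so that
\[
w_D=\frac{\kappa}{cD\bar y},\qquad w_d=\omega:=\frac{\zeta}{b\big(\bar y+\sum_{j\le D-2}h(j\theta_0)\big)}\quad\text{for } d<D .
\]

\emph{Existence.} For $a_{D-1}\in\{1,\bar a,\alpha\}$, consider the equation
\begin{equation}\label{eq:scalar}
\theta+b\,p(\theta)=\theta_0+\zeta,\qquad p(\theta):=\omega\Big(h\big(a_{D-1}(D-1)\theta\big)+\sum_{j\le D-2}h(j\theta)\Big).
\end{equation}
Its left side increases strictly from $0$ to $\infty$, so there is a unique positive root $\theta$. By the choice of $\omega$, the root equals $\theta_0$ when $a_{D-1}=\bar a$. It is therefore smaller than $\theta_0$ when $a_{D-1}=1$, and larger when $a_{D-1}=\alpha$.

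In each of the three cases, put $a_d=1$ for $d\le D-2$, and let
\[
y^d=h(a_dd\theta)\quad\text{for } d<D,\qquad y^D=\bar y-\rho_1p(\theta)/w_D .
\]
Then $\Theta_D=c(w_Dy^D+\rho_1p(\theta))=\kappa/D$. For $d<D$, equation \eqref{eq:scalar} gives
\[
\Theta_d=c\big(\rho_1w_Dy^D+\mu p(\theta)\big)=\rho_1\kappa/D-b\,p(\theta)=\theta .
\]
Degree $D-1$ satisfies \eqref{eq:br} by the position of $\theta$ relative to $\theta_0$. Now let $\rho_1\downarrow D/(D-1)$. Then $\zeta\to0$, while $b\ge c\rho_1(\rho_1-1)$ stays bounded away from zero. Hence $\omega\to0$, $\theta\to\theta_0$ and $y^D\to\bar y$. For $\rho_1$ close to the limit, we thus have $(D-2)\theta<\kappa$, and $y^D=h(a_D\kappa)$ for some $a_D\in(\alpha,1)$. All of \eqref{eq:br} and \eqref{eq:equilibrium} hold, and we have three distinct equilibria. The one with $a_{D-1}=\alpha$ has the stated protection pattern.

\emph{Stability.} Let $a_{D-1}\in\{1,\alpha\}$. Every strategy variable other than $z^D_\ST$ is at a strict best response and contributes a negative eigenvalue, as in Lemma~\ref{lem:basic}. It remains to examine the Jacobian in the variables $(y^1,\ldots,y^D,z^D_\ST)$. Since $\omega\to0$, this matrix converges to a block triangular matrix as $\rho_1\downarrow D/(D-1)$. The diagonal blocks of the limit are the scalars $-1-a_dd\theta_0$ for $d<D$, and
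\[
\begin{bmatrix}-\bar a\kappa&(1-\bar y)(1-\alpha)\kappa\\[2pt] -\bar z(1-\bar z)L(1-\alpha)\kappa/(\epsilon\bar y)&0\end{bmatrix},\qquad \bar z=\frac{\bar a-\alpha}{1-\alpha}\in(0,1).
\]
The last block has negative trace and positive determinant. The limit is therefore Hurwitz, and so is the Jacobian for $\rho_1$ sufficiently close to $D/(D-1)$.

{\bf Part 3.} Here $\Gamma=\Lambda$, so Lemma~\ref{lem:ratio} bounds the supremum by $\Lambda$. In Part~2, the prevalences of the two stable equilibria converge to $Q+m_{D-1}h(\kappa)$ and $Q+m_{D-1}h(\alpha\kappa)$, with the same $Q\in[0,1-m_{D-1}]$. As $m_{D-1}\to1$, the condition $q_D\le1/2$ holds and the ratio of these limits tends to $\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}, Part 1}\label{app:upper}

We use Sperner's theorem \cite{sperner}: a family of subsets of an $f$-element set, none of which contains another, has at most $B(f)$ members.

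\begin{proof}
Let $\bar c=\max_{d,e}C_{de}$ and $M=\lceil\Gamma^3\rceil$. For a strict equilibrium, define
\[
P=\sum_ew_ey^e,\qquad T=\frac{\kappa}{\bar cP},\qquad \tau_d=\frac\kappa{\Theta_d}\in[T,\rho T].
\]
Degree $d$ is protected if $d>\tau_d$ and unprotected if $d<\tau_d$, and equality does not occur. In the identity $\tau_d-T=\kappa(\bar cP-\Theta_d)/(\bar cP\,\Theta_d)$, each of $\bar cP-\Theta_d$, $P$ and $\Theta_d$ is a linear form in $\mathbf y$ with nonnegative coefficients. By Lemma~\ref{lem:ratio}, any two equilibria therefore satisfy
\begin{equation}\label{eq:slack}
\tilde\tau_d-\tilde T\le M(\tau_d-T).
\end{equation}

{\bf Step 1: Grouping the equilibria.} Let $\EE_j$ be the set of strict equilibria with $\lfloor T\rfloor=j$, and let
\[
I_j=\{d\in\DD:\ j+1\le d<\rho(j+1)\}.
\]
Throughout $\EE_j$, the degrees $d\le j$ are unprotected and the degrees $d\ge\rho(j+1)$ are protected. The set $F_j$ of degrees whose action varies within $\EE_j$ is thus contained in $I_j$. If $d'$ is the largest element of $I_j$, then $I_j\subseteq(d'/\rho,d']$, so $|I_j|\le\lceil d'(1-1/\rho)\rceil\le n$. Lemma~\ref{lem:antichain} and Sperner's theorem give
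\begin{equation}\label{eq:bin}
|\EE_j|\le B(|F_j|)\le\tfrac32\big(\tfrac23\big)^{n-|F_j|}B(n),
\end{equation}
where we used $B(0)=B(1)$ and $B(f+1)\ge\frac32B(f)$ for $f\ge1$.

{\bf Step 2: Distant groups cannot both be large.} Let $\EE_i$ and $\EE_j$ be nonempty with $i<j$, and put $J=\lfloor(j-i-1)/M\rfloor$. Take any $\mathbf y\in\EE_j$ and $\tilde{\mathbf y}\in\EE_i$. If a degree $d\le j+J$ is protected at $\mathbf y$, then $d>j$ and $\tau_d-T<d-j\le J$. By \eqref{eq:slack},
\[
\tilde\tau_d<i+1+MJ\le j<d,
\]
so $d$ is also protected at $\tilde{\mathbf y}$. Since the two equilibria were arbitrary, none of the degrees $j+1,\ldots,j+J$ lies in both $F_i$ and $F_j$.

By Lemma~\ref{lem:antichain}, some degree $d^\star$ is protected at $\mathbf y$ and unprotected at $\tilde{\mathbf y}$. It must satisfy $j+J<d^\star<\rho(i+1)$. Hence the degrees $j+1,\ldots,j+J$ all lie in $I_i\cap I_j$, and we conclude that
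\begin{equation}\label{eq:twobins}
|F_i|+|F_j|\le2n-J .
\end{equation}

{\bf Step 3: Summation.} Let $j_0$ maximize $|F_j|$ among the nonempty groups. For each integer $J\ge0$, at most $2M$ indices $j\ne j_0$ have $\lfloor(|j-j_0|-1)/M\rfloor=J$. Each nonempty group with such an index has $n-|F_j|\ge J/2$ by \eqref{eq:twobins}. It follows from \eqref{eq:bin} that
\[
\sum_j|\EE_j|\le\Big(1+3M\sum_{J\ge0}\big(\tfrac23\big)^{J/2}\Big)B(n)\le18M\,B(n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}, Parts 2 and 3}\label{app:lower}

\begin{proof}
We treat the two parts together. Let $r=D-k$, and note that $r\ge2$ under either hypothesis. Define
\[
W=\{r+1,\ldots,D\},\qquad \lambda=(1+\delta_k)(r+1)=(1-\delta_k)D,\qquad \theta=\kappa/\lambda .
\]
Then $|\lambda/d-1|\le\delta_k$ for $d\in W$, and $r\theta<\kappa$.

{\bf Step 1: A limiting network in which all of $W$ is indifferent.} In the limiting network, only the degrees in a set $A$ transmit. We choose $A$, signs $v_e$ for $e\in A$, shares $q^0$ and weights $w^0$ as follows.
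\begin{itemize}
\item For Part~2, let $A=\{r\}$, $v_r=1$, $q^0=q$ and $w^0_r=\theta/h(r\theta)$.
\item For Part~3, let $A=\{1,r\}$, $v_1=-1$ and $v_r=1$. Let $q^0_1=q^0_r=1/2$, with $q^0$ zero elsewhere, and let $w^0_1=w^0_r=\theta/(h(\theta)+h(r\theta))$.
\end{itemize}
In both cases $w^0$ vanishes outside $A$. Put $p^0_e=w^0_eh(e\theta)$, so that $\sum_ep^0_e=\theta$, and let $\nu=\sum_{e\in A}v_ep^0_e/\theta$. In Part~2, $\nu=1$. In Part~3,
\[
1-\nu\le\frac{2h(\theta)}{h(r\theta)}\le\frac{2(1+\kappa)}{r}.
\]
By \eqref{eq:kn} or \eqref{eq:uniform}, respectively, we have $\nu>0$ and
\begin{equation}\label{eq:delta}
0<\delta:=\delta_k/\nu<(\rho-1)/(\rho+1).
\end{equation}

Let $s_e=w^0_e\,e\,h'(e\theta)$, $\sigma=\sum_{e\in A}s_e$ and $\sigma'=\sum_{e\in A}v_es_e$. Since $xh'(x)<h(x)$ for $x>0$, we have $s_e\theta<p^0_e$ on $A$, and so $|\sigma'|\le\sigma<1$. Set $\eta=\delta-\delta^2>0$, and for $d\in W$ set
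\[
f_d=(\lambda/d-1)/\nu\in[-\delta,\delta],\qquad g_d=1+\sigma'f_d>0 .
\]
We define a symmetric matrix by $C^0_{de}=1+E_{de}$. On $V=A\cup W$, let
\[
E_{de}=\begin{cases}0,& d,e\in A,\\ f_dv_e,& d\in W,\ e\in A,\\ -\sigma f_df_e-\eta\,\mathbf 1_{\{d=e\}},& d,e\in W.\end{cases}
\]
These entries are at most $\delta$ in absolute value. Let $O=\DD\setminus V$. In Part~3, we set all remaining entries of $E$ to zero. In Part~2, the share $q_O=\sum_{e\in O}q_e$ is at least $1/2$, and for $d\in V$ and $e,e'\in O$ we set
\[
E_{de}=-\frac1{q_O}\sum_{j\in V}E_{dj}q_j,\qquad E_{ee'}=\frac1{q_O^2}\sum_{i,j\in V}E_{ij}q_iq_j .
\]
In both parts, $C^0q^0=\mathbf 1$ and all entries of $C^0$ lie in $[1-\delta,1+\delta]$.

Let $\Theta^0=C^0p^0$. Its entries equal $\theta$ on $A$, and $\theta(1+\nu f_d)=\kappa/d$ on $W$. On $O$, they equal $\theta$ in Part~3 and are at most $(1+\delta_k)\theta=\kappa/(r+1)$ in Part~2. Therefore
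\begin{equation}\label{eq:tie}
d\Theta^0_d=\kappa\ \text{ for } d\in W,\qquad d\Theta^0_d<\kappa\ \text{ for } d\notin W .
\end{equation}

{\bf Step 2: The linear response.} Let $\Sigma=\mathrm{diag}(s_e)$. Since $C^0\Sigma\Theta^0<C^0p^0=\Theta^0$, the nonnegative matrix $C^0\Sigma$ has spectral radius less than one. For a vector $u$ supported on $W$, let $x$ be the unique solution of
\begin{equation}\label{eq:linear}
x=C^0(\Sigma x+u).
\end{equation}
Write $\hat u=\sum_{d\in W}f_du_d$ and $\xi=\sum_{e\in A}s_ex_e+\sum_{d\in W}u_d$. The rows of \eqref{eq:linear} in $A$ read $x_e=\xi+v_e\hat u$. Substituting them into the definition of $\xi$ gives $(1-\sigma)\xi=\sum_{d\in W}g_du_d$. Because $v_e^2=1$, the rows in $W$ read
\[
x_d=\xi+f_d(\sigma'\xi+\sigma\hat u)-\sigma f_d\hat u-\eta u_d .
\]
The terms in $\hat u$ cancel, and we obtain
\begin{equation}\label{eq:response}
x_d=\frac{g_d}{1-\sigma}\sum_{e\in W}g_eu_e-\eta u_d,\qquad d\in W .
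\end{equation}

{\bf Step 3: An admissible network near the limit.} For small $t>0$, let $\hat w^t_d$ equal $w^0_d$ on $A$, $t/g_d$ on $W$, and $t$ on $O$. Let $q^t=q$ in Part~2, and $q^t=\hat w^t/\sum_d\hat w^t_d$ in Part~3. Then $q^t$ is positive and $q^t\to q^0$ as $t\to0$. With $\phi=\lfloor k/2\rfloor/k\in(0,1)$ and $\Delta=h(\kappa)-h(\alpha\kappa)$, define the reference state
\[
\bar y^d=h(\alpha\kappa)+\phi\Delta\quad\text{for } d\in W,\qquad \bar y^d=h(d\Theta^0_d)\quad\text{for } d\notin W .
\]
Put $w^t=\chi_t\hat w^t$ and $p^t_d=w^t_d\bar y^d$, where the scalar $\chi_t$ is chosen so that
\begin{equation}\label{eq:compat}
\mathbf 1^\top p^t=(q^t)^\top\Theta^0 .
\end{equation}
Since $(q^0)^\top C^0p^0=\mathbf 1^\top p^0$, we have $\chi_t\to1$ and $p^t\to p^0$.

We correct $C^0$ by the symmetric multiple-secant formula of quasi-Newton methods \cite{schnabel}. The vectors $q^0$ and $p^0$ are linearly independent: their supports differ in Part~2, and $h(\theta)\ne h(r\theta)$ in Part~3. For small $t$, we may thus define the $D\times2$ matrices
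\[
X=[\,q^t\ \ p^t\,],\qquad Z=X(X^\top X)^{-1},\qquad R=[\,\mathbf 1\ \ \Theta^0\,]-C^0X,
\]
and set
\[
C^t=C^0+RZ^\top+ZR^\top-ZX^\top RZ^\top .
\]
By \eqref{eq:compat}, the matrix $X^\top R$ is symmetric. Hence $C^t$ is symmetric and $C^tX=C^0X+R$, that is,
\begin{equation}\label{eq:exact}
C^tq^t=\mathbf 1,\qquad C^tp^t=\Theta^0 .
\end{equation}
As $t\to0$, we have $R\to0$ and $C^t\to C^0$. By \eqref{eq:delta}, $C^t$ is then a $\rho$-correlated mixing matrix for the degree distribution $m_d\propto q^t_d/d$. We take $\betap^d=w^t_d/q^t_d$, which does not depend on $d$ in Part~3.

{\bf Step 4: The equilibria.} Let $U\subset W$ have $\lfloor k/2\rfloor$ elements. Set $a_d=\alpha$ on $W\setminus U$ and $a_d=1$ elsewhere, and define
\[
G_d(t,\Theta)=\Theta_d-\sum_{e\in\DD}C^t_{de}\,w^t_e\,h(a_ee\Theta_e).
\]
The quantities in Step~3 are rational functions of $t$ with no pole at zero, so $G$ is smooth near $(0,\Theta^0)$. At this point $G$ vanishes, and its derivative in $\Theta$ is the invertible matrix $I-C^0\Sigma$. Moreover, \eqref{eq:tie} and \eqref{eq:exact} give
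\[
G(t,\Theta^0)=-t\chi_tC^tu,\qquad u_d=\frac{\Delta\,(\mathbf 1_{\{d\in U\}}-\phi)}{g_d}\ \text{ for } d\in W,
\]
with $u$ zero outside $W$. By the implicit function theorem, $G(t,\cdot)$ has a zero $\Theta=\Theta^0+tx+O(t^2)$, where $x$ solves \eqref{eq:linear}. Since $\sum_{d\in W}g_du_d=\Delta(|U|-\phi k)=0$, formula \eqref{eq:response} yields
\[
d\Theta_d=\kappa-t\,d\,\eta\,u_d+O(t^2),\qquad d\in W .
\]
For small $t>0$, we therefore have $d\Theta_d<\kappa$ on $U$ and $d\Theta_d>\kappa$ on $W\setminus U$. By \eqref{eq:tie}, also $d\Theta_d<\kappa$ outside $W$. Thus $y^d=h(a_dd\Theta_d)$ defines a strict endemic equilibrium whose protected degrees are exactly $W\setminus U$.

The network of Step~3 does not depend on $U$, and there are finitely many choices of $U$. A single sufficiently small $t$ therefore gives all $B(k)$ equilibria.
\end{proof}

\begin{thebibliography}{99}
\bibitem{huang} Y. Huang and Q. Zhu, ``Game-theoretic frameworks for epidemic spreading and human decision-making: A review,'' \emph{Dynamic Games and Applications}, vol.~12, 2022.
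\bibitem{pastor} R. Pastor-Satorras, C. Castellano, P. Van Mieghem, and A. Vespignani, ``Epidemic processes in complex networks,'' \emph{Reviews of Modern Physics}, vol.~87, 2015.
\bibitem{newman} M. E. J. Newman, ``Assortative mixing in networks,'' \emph{Physical Review Letters}, vol.~89, 208701, 2002.
\bibitem{hota} A. R. Hota and S. Sundaram, ``Game-theoretic vaccination against networked SIS epidemics and impacts of human decision-making,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~6, 2019.
\bibitem{leduc} M. V. Leduc and R. Momot, ``Strategic investment in protection in networked systems,'' \emph{Network Science}, vol.~5, pp.~108--139, 2017.
\bibitem{liu} S. Liu, Y. Zhao, and Q. Zhu, ``Herd behaviors in epidemics: A dynamics-coupled evolutionary games approach,'' \emph{Dynamic Games and Applications}, vol.~12, 2022.
\bibitem{source} A. Satapathi and A. R. Hota, ``Game-theoretic protection adoption against networked SIS epidemics,'' arXiv:2407.03126, 2024.
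\bibitem{coupled} A. Satapathi, N. K. Dhar, A. R. Hota, and V. Srivastava, ``Coupled evolutionary behavioral and disease dynamics under reinfection risk,'' arXiv:2209.07348, 2022.
\bibitem{galeotti} A. Galeotti, S. Goyal, M. O. Jackson, F. Vega-Redondo, and L. Yariv, ``Network games,'' \emph{Review of Economic Studies}, vol.~77, 2010.
\bibitem{la} R. J. La, ``Effects of degree correlations in interdependent security: Good or bad?'' arXiv:1704.00571, 2017.
\bibitem{trajanovski} S. Trajanovski, Y. Hayel, E. Altman, H. Wang, and P. Van Mieghem, ``Decentralized protection strategies against SIS epidemics in networks,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~2, 2015.
\bibitem{bk} Y. Bramoull\'e and R. Kranton, ``Public goods in networks,'' \emph{Journal of Economic Theory}, vol.~135, 2007.
\bibitem{bkd} Y. Bramoull\'e, R. Kranton, and M. D'Amours, ``Strategic interaction and networks,'' \emph{American Economic Review}, vol.~104, 2014.
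\bibitem{boguna} M. Bogu\~n\'a and R. Pastor-Satorras, ``Epidemic spreading in correlated complex networks,'' \emph{Physical Review E}, vol.~66, 047104, 2002.
\bibitem{ly} A. Lajmanovich and J. A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Mathematical Biosciences}, vol.~28, 1976.
\bibitem{majani} E. Majani, R. Erlanson, and Y. Abu-Mostafa, ``On the K-winners-take-all network,'' in \emph{Advances in Neural Information Processing Systems}, vol.~1, 1989.
\bibitem{sperner} E. Sperner, ``Ein Satz \"uber Untermengen einer endlichen Menge,'' \emph{Mathematische Zeitschrift}, vol.~27, 1928.
\bibitem{schnabel} R. B. Schnabel, ``Quasi-Newton methods using multiple secant equations,'' Technical Report CU-CS-247-83, University of Colorado at Boulder, 1983.
\end{thebibliography}

\end{document}
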